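# Competitive Lipschitz Reformulations of Quadratic Programs without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizer of a parametric Quadratic Program (QP) can jump even when its data are smooth. Agrawal, Lee and Panagou restore Lipschitz continuity by shrinking the feasible set to a ball, with no bound on the loss of optimality. We keep their assumptions: Lipschitz data, unit-norm constraint rows, and a known bounded Lipschitz feasible map. For $p$ constraints and an accuracy $\varepsilon$, we give a convex reformulation whose minimizer is feasible and has Lipschitz constant $O(\sqrt{\log(2p)}/\varepsilon)$ in every dimension. Wherever the desired input is within a preset distance of the known feasible one, two guarantees hold. (i) With no constraint qualification, the distance to the desired input is at most $1+12\varepsilon\Lambda$ times that of *any* feasible rule that is $\Lambda$-Lipschitz in the normalized constraint data, for all $1\le\Lambda\le1/(128\varepsilon)$. (ii) If the normalized Slater margin $\theta$ is at least $2\varepsilon$, the QP's correction is reproduced with relative error $\varepsilon/\theta$. For small $\varepsilon$, $p\ge4$ and input dimension at least $2+\log_3p$, no rule gives either guarantee with a Lipschitz constant of smaller order. We also disprove those authors' conjecture on a quadratically constrained reformulation.

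## I. Introduction

We study Lipschitz substitutes for the parametric QP

$$\pi_{\rm qp}(x)=\operatorname*{argmin}_{u\in K(x)}\|u-\pi_{\rm des}(x)\|^2,\qquad K(x)=\{u\in\mathbb R^m:A(x)u\le b(x)\},\tag{1}$$

where $x\in\mathcal X\subset\mathbb R^n$ and $A(x)$ has rows $a_1(x)^\top,\dots,a_p(x)^\top$. In a safety filter, $x$ is the state, $\pi_{\rm des}$ is a nominal controller, and $K(x)$ is the set of safe inputs. A Lipschitz feedback limits the effect of measurement errors and, for a Lipschitz plant, makes closed-loop trajectories unique. Yet $\pi_{\rm qp}$ can be non-Lipschitz under Slater's Condition (SC) [2], and discontinuous without it [1].

Agrawal, Lee and Panagou [1] start from a bounded Lipschitz map $\pi_{\rm f}$ with $\pi_{\rm f}(x)\in K(x)$. They project $\pi_{\rm des}(x)$ onto the largest ball in $K(x)$ centered at $\pi_{\rm f}(x)$. Their main theorem says that the solution $\pi_{\rm socp}$ of this Second-Order Cone Problem (SOCP) is unique, feasible and Lipschitz. It can, however, be far from optimal.

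**Example 1.** For $x\in[0,1]$, let $K(x)=[-1,1]\times[-x,x]$, let $\pi_{\rm des}=(1,0)$, and let $\pi_{\rm f}=0$ be the center of the box. The desired input is always feasible, but $\pi_{\rm socp}(x)=(x,0)$.

Some loss is unavoidable, because a Lipschitz map cannot follow a jump. We therefore ask whether one reformulation can be nearly as good as every Lipschitz reformulation, at each state separately.

*Literature Review:* Lipschitz continuity of (1) itself is known under constraint qualifications such as linear independence of the active rows [3], [4]. Wu et al. [5] enforce this qualification by reshaping $K(x)$ with a constant constraint matrix. Smooth feasible controllers are obtained in [6] under SC, and in [7] from weighted centroids. For a constant matrix and a feasible set with interior, [8] analyzes the error and smoothness of the logarithmic barrier. Approximate projections onto moving convex sets are studied in [9]. In our setting, however, $K$ need not be continuous. To our knowledge, none of these works compares its output with that of all other Lipschitz methods. The closest result remains [1, Theorem 1].

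*Contributions:* Under the assumptions of [1], we

- construct a convex program with a unique, feasible and Lipschitz minimizer, and bound its loss against other Lipschitz rules and against the QP wherever $\|\pi_{\rm des}-\pi_{\rm f}\|$ is below a preset bound (Theorem 1);
- show that its Lipschitz constant in the constraint data has the best dimension-free order for these guarantees (Theorem 2);
- construct $\pi_{\rm f}$ when a uniform Slater condition holds (Corollary 2);
- disprove [1, Conjecture 1] (Proposition 1).

Unlike the SOCP, the new program is not solved in closed form.

The main idea is a penalty that acts in a thin layer along each constraint. For a constraint that is active at $\pi_{\rm f}$, the layer narrows to zero width at $\pi_{\rm f}$, so $K(x)$ needs no interior. The layer is also curved, so large multipliers create curvature that offsets their effect on the sensitivity.

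Several ingredients are borrowed. The map $\pi_{\rm f}$ and quadratic tightening around it come from [1]. Exact penalties are classical [10], as is the factor $\log p$ in smoothing a maximum [11], [12]. Lemma 3 is a form of the "primal worst equals dual best" principle [13]. Theorem 2 adapts the linearization method of [14], [15].

## II. PRELIMINARIES

Norms are Euclidean unless marked, $\mathbb B$ is the closed unit ball, and $t_+=\max\{t,0\}$.

### Parametric Convex Optimization

We first treat QPs for which the origin is feasible. Let $\mathcal D$ be the convex set of data $D=(A,s)$ with $\|a_i\|\le1$ and $s_i\ge0$ for $i=1,\dots,p$. Let $\mathcal D_1\subset\mathcal D$ consist of the data with unit-norm rows. Put

$$d(D,D')=\max_i\|a_i-a_i'\|+\max_i|s_i-s_i'|,\qquad K(D)=\{v:Av\le s\}.$$

For $w\in\mathbb B$, let $v^*=v^*(D,w)$ be the projection of $w$ onto $K(D)$, and let $e=e(D,w)=\|v^*-w\|$. Since $0\in K(D)$, we have $v^*\in\mathbb B$ and $e\le1$. The projection inequality gives

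$$\|v-v^*\|^2\le\|v-w\|^2-e^2\qquad\forall v\in K(D).\tag{2}$$

**Definition 1.** The **Slater margin** of $D$ is

$$\theta(D)=\min\Big\{1,\ \max_{z\in\mathbb B}\min_i\,(s_i-a_i^\top z)\Big\}.$$

A maximizing $z$ is called a **margin point**.

The margin is nonnegative and 1-Lipschitz in $D$. It is positive exactly when SC holds, that is, when $Av<s$ has a solution.

**Definition 2.** A **rule** is a map $G:\mathcal D_1\to\mathbb R^m$ with $G(D)\in K(D)$ for all $D$. It is a **$\Lambda$-rule** if $\|G(D)-G(D')\|\le\Lambda\,d(D,D')$ for all $D,D'$.

### Problem Statement

The following are the hypotheses of [1, Theorem 1].

**Assumption 1.** The rows satisfy $\|a_i(x)\|=1$. The maps $a_i$, $b_i$ and $\pi_{\rm des}$ are Lipschitz on $\mathcal X$, with constants at most $L_a$, $L_b$ and $L_{\rm des}$.

**Assumption 2.** We are given an $L_{\rm f}$-Lipschitz map $\pi_{\rm f}$ with $\pi_{\rm f}(x)\in K(x)$ and $\|\pi_{\rm f}(x)\|\le\bar U$ on $\mathcal X$.

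Fix any $\bar R>0$, and set

$$v_{\rm des}=\pi_{\rm des}-\pi_{\rm f},\qquad r=b-A\pi_{\rm f},\qquad R(x)=\min\{\bar R,\|v_{\rm des}(x)\|\}.$$

If $v_{\rm des}(x)=0$, then $\pi_{\rm f}(x)$ solves (1). Otherwise, the substitution $u=\pi_{\rm f}(x)+R(x)v$ leads to the normalized data

$$D(x)=\big(A(x),\,r(x)/R(x)\big),\qquad w(x)=v_{\rm des}(x)/\|v_{\rm des}(x)\|.$$

Write $\theta(x)=\theta(D(x))$ and $\mathcal X_{\bar R}=\{x\in\mathcal X:0<\|v_{\rm des}(x)\|\le\bar R\}$. On $\mathcal X_{\bar R}$ we have $\pi_{\rm des}=\pi_{\rm f}+Rw$ and $\pi_{\rm qp}=\pi_{\rm f}+Rv^*$.

A rule $G$ produces the feasible input

$$\pi_G(x)=\pi_{\rm f}(x)+R(x)G(D(x)).$$

For instance, at $x\in\mathcal X_{\bar R}$ the SOCP corresponds to the 1-rule $G(D)=\min\{1,s_1,\dots,s_p\}\,w(x)$.

**Problem 1.** Find a convex program whose minimizer is unique, feasible and Lipschitz on $\mathcal X$, and which at each $x\in\mathcal X_{\bar R}$ is nearly as close to $\pi_{\rm des}(x)$ as the best $\Lambda$-rule for that $x$.

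The competing rule may be chosen after $x$ is known. It must, however, be feasible and Lipschitz on all of $\mathcal D_1$. A controller defined only along the data of one particular problem is not a rule.

## III. SOLUTION

### A. Main Result

Fix $\varepsilon\in(0,1/2]$ and $q=\max\{2,\lceil\log_2p\rceil\}$. Define the convex, nondecreasing $C^1$ function

$$\varphi(y)=\begin{cases}(3+3y)_+^{q+1}/(q+1),&y\le0,\\ 3^{q+1}\big(y+\frac1{q+1}\big),&y\ge0.\end{cases}$$

For $(D,w)\in\mathcal D\times\mathbb B$, define the layer width $\delta$ by

$$\delta=\frac{\varepsilon\zeta}{16},\qquad \zeta=\begin{cases}1,&\theta\le\varepsilon,\\ \max\{\varepsilon e/\theta,\ 2-\theta/\varepsilon\},&\theta>\varepsilon.\end{cases}\tag{3}$$

Then $0\le\zeta\le1$, and $\delta=0$ exactly when $w\in K(D)$ and $\theta\ge2\varepsilon$. In that case put $P=0$. If $\delta>0$, put

$$N(v)=\|v\|+\|v\|^2,\qquad c_i=\min\{1,s_i/\delta\},\qquad\tau_i(v)=N(v)+c_i^2,$$

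$$y_i(v)=\frac{a_i^\top v-c_is_i}{\delta\,\tau_i(v)},\qquad P(v)=\zeta^2\sum_{i=1}^p\tau_i(v)\,\varphi(y_i(v)),$$

where a term with $\tau_i(v)=0$ is zero. The reformulation is

$$V(D,w)=\operatorname*{argmin}_{v\in\mathbb R^m}\ \tfrac12\|v-w\|^2+P(v),\tag{4}$$

$$\pi_\varepsilon(x)=\pi_{\rm f}(x)+R(x)\,V(D(x),w(x)),$$

with $\pi_\varepsilon(x)=\pi_{\rm f}(x)$ when $R(x)=0$.

For $\delta>0$, the $i$th term of $P$ vanishes wherever

$$g_i(v):=a_i^\top v-c_is_i+\delta\tau_i(v)=a_i^\top v+\delta N(v)-(s_i-\delta)_+\tag{5}$$

is nonpositive. We will also use

$$g_i(v)\le a_i^\top v-s_i+3\delta\qquad\forall v\in\mathbb B.\tag{6}$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

1. *Problem (4) is convex and has exactly one minimizer.*
2. *$\pi_\varepsilon(x)\in K(x)$ for every $x\in\mathcal X$.*
3. *$\pi_\varepsilon$ is Lipschitz on $\mathcal X$ with constant*
$$\frac{75\sqrt q}{\varepsilon}\Big((\bar R+\bar U)L_a+L_b+3L_{\rm des}+5L_{\rm f}\Big).$$

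*Moreover, at every $x\in\mathcal X_{\bar R}$:*

4. *The correction is bounded by the optimal corrections of nearby QPs:*
$$\|\pi_\varepsilon(x)-\pi_{\rm des}(x)\|\le R(x)\sup\{e(D',w(x)):D'\in\mathcal D_1,\ d(D',D(x))\le\varepsilon/2\}.$$
5. *If $\theta(x)\ge2\varepsilon$, then*
$$\|\pi_\varepsilon(x)-\pi_{\rm qp}(x)\|\le\frac{\varepsilon}{\theta(x)}\,\|\pi_{\rm qp}(x)-\pi_{\rm des}(x)\|.$$
6. *For every $\Lambda$ with $1\le\Lambda\le1/(128\varepsilon)$ and every $\Lambda$-rule $G$,*
$$\|\pi_\varepsilon(x)-\pi_{\rm des}(x)\|\le(1+12\varepsilon\Lambda)\,\|\pi_G(x)-\pi_{\rm des}(x)\|.$$

*Proof.* We use Lemmas 1–3 of the Appendix.

[First and Second Claims] If $\delta=0$, then $V=w\in K(D)$. If $\delta>0$, both claims follow from Lemma 1.

[Third Claim] Replacing each $s_i$ by $\min\{s_i,2\}$ changes neither $\theta$ nor $e$. By (6), it does not change $P$ on $\mathbb B$. Since $V\in\mathbb B$, it does not change $V$, so we work with the truncated slacks.

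Take $x,x'\in\mathcal X$, mark values at $x'$ by primes, and assume $R\le R'$. Put $\Delta_v=\|v_{\rm des}-v'_{\rm des}\|$, so that $R'-R\le\Delta_v$. If $R=0$, then $\pi_\varepsilon-\pi_{\rm f}$ changes by at most $R'\le\Delta_v$.

Let $R>0$. The points $Rw$ and $Rw'$ are the projections of $v_{\rm des}$ and $v'_{\rm des}$ onto $R\mathbb B$. Hence $R\|w-w'\|\le\Delta_v$. Changing first $r_i$ and then $R$ gives

$$R\,\big|\min\{r_i/R,2\}-\min\{r_i'/R',2\}\big|\le|r_i-r_i'|+2(R'-R).$$

By Lemma 2,

$$\|RV-R'V'\|\le\Delta_v+R\|V-V'\|\le\frac{75\sqrt q}{\varepsilon}\Big(\bar R\max_i\|a_i-a_i'\|+\|r-r'\|_\infty+3\Delta_v\Big).$$

Each $r_i$ has Lipschitz constant $L_b+L_{\rm f}+\bar UL_a$, and $v_{\rm des}$ has constant $L_{\rm des}+L_{\rm f}$. Adding the variation of $\pi_{\rm f}$ proves the claim.

For the remaining claims we use normalized coordinates, in which $\|w\|=1$.

[Fourth Claim] The case $\delta=0$ is trivial. Otherwise, apply Lemma 3 with $h=2\delta$, so that $4h\le\varepsilon/2$. It gives $\hat v\in\mathbb B$ with $\|\hat v-w\|$ at most the stated supremum, and

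$$a_i^\top\hat v+\delta N(\hat v)\le a_i^\top\hat v+2\delta\|\hat v\|\le(s_i-\delta)_+\qquad\forall i.$$

By (5), $P(\hat v)=0$. Since $P\ge0$, minimality gives $\|V-w\|\le\|\hat v-w\|$.

[Fifth Claim] If $\theta\ge2\varepsilon$, then $\delta=\varepsilon^2e/(16\theta)$. Lemma 1(b) yields

$$\|V-w\|\le\Big(1+\frac{3\varepsilon^2}{8\theta^2}\Big)e,\tag{7}$$

which also holds if $\delta=0$. With $\eta=\varepsilon/\theta\le1/2$, inequality (2) gives

$$\|V-v^*\|^2\le\Big(\frac34\eta^2+\frac9{64}\eta^4\Big)e^2\le\eta^2e^2.$$

[Sixth Claim] Let $e_G=\|G(D)-w\|$. Since $G$ is a $\Lambda$-rule,

$$e(D',w)\le\|G(D')-w\|\le e_G+\Lambda\,d(D,D')\qquad\forall D'\in\mathcal D_1.\tag{8}$$

If $e_G\ge1/2$, the fourth claim gives $\|V-w\|\le e_G+\varepsilon\Lambda/2\le(1+\varepsilon\Lambda)e_G$.

If $e_G<1/2$, apply Lemma 3 with $h=1/(16\Lambda)$. By (8), the resulting point satisfies $\|\hat v-w\|\le3/4$, so $\|\hat v\|\ge1/4$. All of its slacks are at least $h\|\hat v\|$. Therefore $\theta\ge1/(64\Lambda)\ge2\varepsilon$. Using (7) and $e\le e_G$, we obtain

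$$\|V-w\|\le(1+1536\,\varepsilon^2\Lambda^2)\,e_G\le(1+12\varepsilon\Lambda)\,e_G.\qquad\blacksquare$$

**Remark 1.** Claims 1–3 recover the three conclusions of [1, Theorem 1], with a larger Lipschitz constant. The SOCP has no counterpart of Claims 4–6. In Example 1, $\theta(x)=x$, so $\pi_\varepsilon(x)=\pi_{\rm des}$ for all $x\ge2\varepsilon$. The SOCP achieves this only at $x=1$.

**Remark 2.** On $\mathcal X_{\bar R}$, Claim 5 gives $\pi_\varepsilon\to\pi_{\rm qp}$ as $\varepsilon\to0$ wherever SC holds. Where SC fails, *every* continuous rule returns $\pi_{\rm f}$. To see this, suppose $G(D)\ne0$, and scale $G$ down so that $G(D)\in\mathbb B$. Lemma 3 with $w=G(D)$ and small $h$ gives $\hat v\neq0$, which is strictly feasible.

**Remark 3.** Evaluating $\pi_\varepsilon$ takes three convex programs: the original QP for $e$, an SOCP for $\theta$, and (4).

The bound $\bar R$ can be dropped if local regularity suffices.

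**Corollary 1.** *Let the rows have unit norm, let $a_i,b_i,\pi_{\rm des},\pi_{\rm f}$ be locally Lipschitz, and let $\pi_{\rm f}(x)\in K(x)$ on $\mathcal X$. With $\bar R=\infty$, the map $\pi_\varepsilon$ is feasible and locally Lipschitz. Claims 4–6 hold wherever $\pi_{\rm des}\ne\pi_{\rm f}$, and $\pi_\varepsilon=\pi_{\rm des}$ elsewhere.*

*Proof.* Each point has a neighborhood on which all the data are bounded and Lipschitz. There, $\pi_\varepsilon$ agrees with the map of Theorem 1 for a large finite $\bar R$. $\blacksquare$

A global constant does require some bound. Take the single constraint $u_1\cos x+u_2\sin x\le0$, with $\pi_{\rm f}=0$ and $\pi_{\rm des}=(x,0)$ for $x\ge1$. Here $\theta=1$. An unrestricted Claim 5 would force $u_1=x$ when $\cos x=-1$, while feasibility forces $u_1\le0$ when $\cos x=1$.

### B. Sharpness of the Lipschitz constant

By Lemma 2, $V(\cdot,w)$ is a $(75\sqrt q/\varepsilon)$-rule. We now bound the Lipschitz constant of any rule with the same accuracy from below.

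**Theorem 2.** *Let $m\ge3$, $p\ge4$ and $\nu=\min\{m-2,\lfloor\log_3(p-1)\rfloor\}$. Fix a unit vector $w$, and let $F$ be an $L$-rule.*

1. *Let $0<\gamma\le1/5$ and $0<\eta\le1/8$. If $\|F(D)-v^*(D,w)\|\le\eta$ whenever $\theta(D)\ge\gamma$, then $L\ge\sqrt\nu/(101\gamma\eta)$.*
2. *Let $\Lambda\ge20$ and $0<\beta\le1/192$. If $\|F(D)-w\|\le(1+\beta)\|G(D)-w\|$ for all $D\in\mathcal D_1$ and all $\Lambda$-rules $G$, then $L\ge\Lambda\sqrt{\nu/\beta}/700$.*

*Proof.* [First Claim] Choose a maximal set of unit vectors in $\mathbb R^\nu$ with pairwise distances greater than 1. By comparison of volumes, it has at most $3^\nu\le p-1$ elements. List them, with repetitions, as $\omega_1,\dots,\omega_{p-1}$, and let $J$ have rows $\omega_j^\top$. Maximality gives $\max_j\omega_j^\top y\ge\|y\|/2$ for all $y$.

Use orthonormal coordinates $v=(y,t,z)\in\mathbb R^\nu\times\mathbb R\times\mathbb R$ in which $w=(0,-1,0)$. Any further coordinates are unconstrained and play no role. Put $\alpha=5\gamma$. For $\|\xi\|_\infty\le1/2$, consider the constraints

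$$\alpha(8\eta\,\omega_j^\top y-t)+z\le\alpha\big(\tfrac12+8\eta\,\xi_j\big)\quad(j<p),\qquad -z\le0.$$

The right sides are nonnegative and the row norms lie in $[1,\sqrt3]$. Normalizing the rows gives $D_\xi\in\mathcal D_1$ with

$$d(D_\xi,D_{\xi'})\le40\gamma\eta\,\|\xi-\xi'\|_\infty.$$

The point $(0,4/5,2\alpha/5)\in\mathbb B$ shows that $\theta(D_\xi)\ge2\alpha/(5\sqrt3)\ge\gamma$.

Let $\|y_0\|\le2\eta$ and $\xi=Jy_0$. The point $v_0=(y_0,-1/2,0)$ is feasible, and every feasible $v$ satisfies $t+1/2\ge4\eta\|y-y_0\|$. Hence

$$(w-v_0)^\top(v-v_0)=-y_0^\top(y-y_0)-\tfrac12\big(t+\tfrac12\big)\le0,$$

so $v_0=v^*(D_\xi,w)$.

Let $f(\xi)$ be the $y$-block of $F(D_\xi)$. It is Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|$ with constant $M=40\gamma\eta L$, and

$$\|f(Jy)-y\|\le\eta\qquad\text{for }\|y\|\le2\eta.$$

For these $y$ we have $\|Jy\|_\infty\le1/4$. We may therefore mollify $f$, which preserves $M$ and increases the error by $o(1)$ as the mollification radius tends to zero.

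On the sphere $\|y\|=2\eta$, the outward component of $f(Jy)$ is at least $\eta-o(1)$. By the divergence theorem, the mean of $\operatorname{div}(f\circ J)$ over the ball is at least $\nu/2-o(1)$. Some Jacobian $T$ of $f$, with columns $T_j$, thus satisfies

$$\nu/2-o(1)\le\operatorname{tr}(TJ)\le\sum_j\|T_j\|.$$

By duality, $\|T^\top g\|_1\le M\|g\|$ for all $g\in\mathbb R^\nu$. Take $g$ standard Gaussian. Since $\mathbb E|g_1|>0.797$,

$$0.797\sum_j\|T_j\|\le\mathbb E\|T^\top g\|_1\le M\sqrt\nu.$$

Letting the mollification radius tend to zero gives $80\gamma\eta L\ge0.797\sqrt\nu$, which implies the claim.

[Second Claim] Put $\gamma=4/\Lambda$. Fix $D$ with $\theta(D)\ge\gamma$ and a margin point $z$. Let $\psi:[0,\infty)\to\mathbb B$ interpolate linearly between

$$\psi(0)=v^*(D,w),\qquad\psi(\gamma/2)=z,\qquad\psi(\gamma)=0,$$

and vanish afterwards. This path is $\Lambda$-Lipschitz.

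Define $G(D')=\psi(t)$ with $t=d(D,D')$. If $t\le\gamma/2$, the slacks of $\psi(t)$ for $D$ are at least $2t$, and passing to $D'$ lowers them by at most $t$. If $\gamma/2\le t\le\gamma$, both $z$ and $0$ lie in $K(D')$. Thus $G$ is a $\Lambda$-rule with $G(D)=v^*(D,w)$.

The hypothesis and (2) now give $\|F(D)-v^*(D,w)\|\le\sqrt{3\beta}\le1/8$. Apply the first claim with $\eta=\sqrt{3\beta}$. $\blacksquare$

For small $\varepsilon$, take $(\gamma,\eta)=(1/5,5\varepsilon)$ or $(\Lambda,\beta)=(1/(2304\varepsilon),1/192)$. A rule that satisfies Claim 5 or Claim 6 of Theorem 1 on all of $\mathcal D_1$ must then have $L\ge c\sqrt\nu/\varepsilon$, where $c>0$ is absolute. If $m\ge2+\log_3p$, then $\nu$ and $q$ are comparable, and this matches Lemma 2 up to an absolute factor.

### C. Obtaining the feasible map $\pi_{\rm f}$

The analytic center used in [1] requires SC, compact feasible sets and $C^2$ data, and is shown there to be locally Lipschitz. Under a uniform Slater condition, (4) itself supplies a globally Lipschitz $\pi_{\rm f}$, without compactness or differentiability.

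**Corollary 2.** *Let Assumption 1 hold, and let $0<\gamma\le U$. Suppose that for each $x$ there is $\bar u$ with $\|\bar u\|\le U$ and $a_i(x)^\top\bar u+\gamma\le b_i(x)$ for all $i$. Then a map computed from $A(x)$ and $b(x)$ by (4) satisfies Assumption 2 with*

$$\bar U=5U,\qquad L_{\rm f}=9000\sqrt q\,(U/\gamma)(UL_a+L_b).$$

*Proof.* Let $\hat b_i=\min\{b_i/U,2\}\in[-1,2]$. In $\mathbb R^{m+1}$, take the rows $(a_i,-\hat b_i)/3$, the slacks $s=0$, the target $w=(0,1)$, and $\varepsilon=\gamma/(12U)$. The point $(\bar u/U,1)/2$ shows that $\theta\ge2\varepsilon$ and $e\le1/\sqrt2$.

Write $V=(y,t)$. The proof of (7) is valid on all of $\mathcal D$, so $\|V-w\|\le35/(32\sqrt2)<4/5$. Hence $t\ge1/5$. Since $V$ is feasible and lies in $\mathbb B$, the input $\pi_{\rm f}=Uy/t$ lies in $K(x)$ and has norm at most $5U$.

The new data have Lipschitz constant $(L_a+L_b/U)/3$ in $x$. The map $(y,t)\mapsto y/t$ is 30-Lipschitz for $\|y\|\le1$ and $t\ge1/5$. Lemma 2 gives the stated constant. $\blacksquare$

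### D. The conjecture of Agrawal, Lee and Panagou

To reduce conservatism, [1] proposes projecting $\pi_{\rm des}(x)$ onto

$$\{u:\ \|u-\pi_{\rm f}(x)\|^2\le2k\,(b_i(x)-a_i(x)^\top u)\ \ \forall i\},\tag{9}$$

for a fixed $k>0$. Conjecture 1 of [1] asserts that this projection $\pi_{\rm qcqp}$ is Lipschitz under Assumptions 1 and 2.

**Proposition 1.** *For every $k>0$, $\pi_{\rm qcqp}$ can fail to be locally Lipschitz under Assumptions 1 and 2. This occurs even with $m=p=2$, analytic data, and all slacks of $\pi_{\rm f}$ at least $k$.*

*Proof.* Multiplying $b$ and $\pi_{\rm des}$ by $k$ transfers the following example from $k=1$ to any $k$. Let $x=(t,b_+,b_-)\in[0,1]\times[1,2]^2$, and set

$$a_\pm=(\cos t,\pm\sin t),\qquad\pi_{\rm f}=0,\qquad\pi_{\rm des}=(2,0).$$

For small $t>0$ and $0\le y\le\frac13\sin t$, choose $b_\pm=\frac12(1+y^2)+\cos t\pm y\sin t$. Both constraints in (9) are active at $u=(1,y)$, and

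$$\pi_{\rm des}-u=\sum_\pm\lambda_\pm(u+a_\pm),\qquad\lambda_\pm=\frac{1\mp y(2+\cos t)/\sin t}{2(1+\cos t)}\ge0.$$

These are sufficient optimality conditions, so $\pi_{\rm qcqp}=(1,y)$. The choices $y=0$ and $y=\frac13\sin t$ give parameters at distance at most $\sin^2t$ and solutions at distance $\frac13\sin t$. As $t\to0$, both parameters tend to $(0,\frac32,\frac32)$ and the difference quotient diverges. $\blacksquare$

## IV. Case Studies

We apply Theorem 1 to two problems treated in [1], after normalizing their rows.

The first is [1, Example 1]. On $\mathcal X=[-2,2]$, it has $\pi_{\rm des}=(-2,0)$ and the constraints $u_1\le1$ and $u_1+xu_2\ge1+x$. Its solution jumps at $x=0$. Take $\pi_{\rm f}=(1-x^2,1+2x)$ as in [1], and $\bar R=6$, so that $\mathcal X_{\bar R}=\mathcal X$. For $x\ne0$, the unit vector opposite to $a_1+a_2$ gives $\theta(x)\ge\|a_1+a_2\|/2\ge|x|/5$. Thus $\pi_\varepsilon$ is feasible and Lipschitz on all of $\mathcal X$, and

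$$\|\pi_\varepsilon(x)-\pi_{\rm qp}(x)\|\le\frac{5\varepsilon}{|x|}\,\|\pi_{\rm qp}(x)-\pi_{\rm des}\|\qquad\text{for }|x|\ge10\varepsilon.$$

The second is Robinson's example [2]. For $\|x\|_\infty\le2$, it minimizes $\|u\|^2$ over $u\in\mathbb R^4$ subject to

$$u_3\ge1\pm u_2,\qquad u_3\ge1+u_1,\qquad u_1+u_3+x_1u_4\ge1+x_2.$$

Take $\pi_{\rm f}=(0,0,2+|x_2|,0)$ as in [1], and $\bar R=4$. Before normalization, the slacks of $\pi_{\rm f}$ are at least 1 and the row norms are at most $\sqrt6$. The point $z=(0,0,1,0)$ therefore gives $\theta(x)\ge5/(4\sqrt6)>1/2$. For $\varepsilon\le1/4$, we obtain $\|\pi_\varepsilon-\pi_{\rm qp}\|\le2\varepsilon\|\pi_{\rm qp}\|$ on all of $\mathcal X$. At $x=(2,0)$, where $\pi_{\rm qp}=(0,0,1,0)$, our error is at most $2\varepsilon$. The error of the SOCP there is $1-1/\sqrt6\approx0.59$.

## V. CONCLUSIONS

Under the assumptions of [1], Lipschitz continuity is compatible with near-optimality against other Lipschitz rules at every state in $\mathcal X_{\bar R}$, including degenerate ones. For the guarantees in Claims 5 and 6, the best dimension-free Lipschitz constant in the constraint data has order $\sqrt{\log p}/\varepsilon$ when $p\ge4$ and $\varepsilon$ is small.

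Claim 6 covers a whole range of $\Lambda$ at once. If a ratio $1+\beta$ is required for one value of $\Lambda$ only, our upper and lower bounds scale as $1/\beta$ and $1/\sqrt\beta$. We have not closed that gap.

## APPENDIX

**Lemma 1.** *Let $(D,w)\in\mathcal D\times\mathbb B$ and $\delta>0$.*

*(a) $P$ is convex and continuous. The minimizer $V$ is unique, lies in $\mathbb B$, and satisfies $P(V)\le\|V\|$.*

*(b) If $\theta>\varepsilon$, then $\|V-w\|\le e+6\delta/\theta$.*

*(c) If $\theta>\varepsilon$ and $V\ne0$, then $\sum_i\varphi'(y_i(V))\le1/4$.*

*(d) If $V\ne0$, then $y_i(V)<-1/2$ for all $i$. In all cases, $V\in K(D)$.*

*Proof.* We first note that

$$0\le\varphi(y)-y\varphi'(y)\le\varphi'(y)\qquad\forall y.\tag{10}$$

The left inequality is clear for $y\le0$, and for $y\ge0$ the middle expression equals $\varphi(0)$. The right inequality follows from convexity and $\varphi(-1)=0$.

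(a) Since $y_i\le1/\delta$, we have

$$0\le\tau_i\varphi(y_i)\le\tau_i\varphi(1/\delta).\tag{11}$$

So $P$ is continuous, including where $\tau_i=0$. The perspective $(\alpha,\tau)\mapsto\tau\varphi(\alpha/\tau)$ is convex for $\tau>0$, and by (10) it is nondecreasing in $\tau$. Substituting an affine $\alpha$ and a positive convex $\tau$ gives a convex function. If $c_i=0$, apply this to $\tau_i+t$ and let $t\downarrow0$. Thus $P$ is convex and (4) is strongly convex.

By (5), $P(0)=0$. Since $w-V\in\partial P(V)$, the subgradient inequality gives

$$P(V)+\|V\|^2\le w^\top V\le\|V\|.$$

This proves (a).

(b) Let $z$ be a margin point and $\hat v=v^*+(3\delta/\theta)(z-v^*)$. Since $3\delta/\theta\le3/16$, this point lies in $\mathbb B$ and has slacks at least $3\delta$. By (6), $P(\hat v)=0$. Hence $\|V-w\|\le\|\hat v-w\|\le e+6\delta/\theta$.

(c) Write $\varphi_i$ and $\varphi_i'$ for the values at $y_i=y_i(V)$. At $V\ne0$,

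$$\nabla\big(\tau_i\varphi(y_i)\big)=\frac{\varphi_i'}{\delta}\,a_i+(\varphi_i-y_i\varphi_i')\nabla N(V).\tag{12}$$

Convexity gives $\nabla N(V)^\top(z-V)\le\tau_i(z)-\tau_i(V)$. Also, $a_i^\top V=c_is_i+\delta\tau_i(V)y_i$. By (10), the inner product of (12) with $z-V$ is therefore at most

$$\frac{\varphi_i'}{\delta}(a_i^\top z-c_is_i)+(\varphi_i-y_i\varphi_i')\tau_i(z)-\varphi_i\tau_i(V)\le\frac{\varphi_i'}{\delta}\,g_i(z).$$

By (6), $g_i(z)\le3\delta-\theta\le-13\theta/16$. Put $\ell=(\zeta^2/\delta)\sum_i\varphi_i'$. Summing over $i$ and using $\nabla P(V)=w-V$ gives

$$\tfrac{13}{16}\,\theta\ell\le(V-w)^\top(z-V)\le2(e+6\delta/\theta).$$

From (3), $e/\theta\le\zeta/\varepsilon$ and $6\delta/\theta^2\le3\zeta/(8\varepsilon)$. Thus $\ell\le4\zeta/\varepsilon$, and $\sum_i\varphi_i'=\ell\delta/\zeta^2\le1/4$.

(d) Let $V\neq0$. If $\theta>\varepsilon$, then (c) gives $\varphi'(y_i)<\varphi'(-1/2)$. If $\theta\le\varepsilon$, then $\zeta=1$. Since $\tau_i(V)\ge\|V\|$, part (a) gives

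$$\varphi(y_i)\le1<\frac{(3/2)^{q+1}}{q+1}=\varphi(-1/2).$$

In both cases $y_i<-1/2$, and so $a_i^\top V<c_is_i\le s_i$. The point $V=0$ is also feasible. $\blacksquare$

**Lemma 2.** *For all $(D,w),(D',w')\in\mathcal D\times\mathbb B$,*

$$\|V(D,w)-V(D',w')\|\le\sqrt q\,\Big(10\|w-w'\|+\frac{75}{\varepsilon}\,d(D,D')\Big).$$

*Proof.* Join the two points by a straight segment parametrized by $t\in[0,1]$, and use dots for derivatives in $t$. Write $d=d(D,D')$ and $d_w=\|w-w'\|$.

We use the following gluing fact. If a continuous function on a compact interval is $L$-Lipschitz on a closed set $Z$ and locally $L$-Lipschitz off $Z$, then it is $L$-Lipschitz. To see this, split any subinterval at its first and last points in $Z$.

**Step 1** [The width $\delta$]. Consider two points $(D_1,w_1)$ and $(D_2,w_2)$ of the segment, with $\theta_2=\theta(D_2)>0$ and $h=d(D_1,D_2)$. The point $v^*(D_1,w_1)$ violates the constraints of $D_2$ by at most $h$. Moving it the fraction $h/(h+\theta_2)$ of the way to a margin point of $D_2$ makes it feasible. Hence

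$$e(D_2,w_2)\le e(D_1,w_1)+\|w_1-w_2\|+2h/\theta_2.$$

So $e$ is locally Lipschitz where $\theta>0$, with $|\dot e|\le d_w+2d/\theta$ almost everywhere. Also $|\dot\theta|\le d$. The function $\zeta$ is continuous, equals 1 where $\theta\le\varepsilon$, and is locally Lipschitz with constant $d_w+3d/\varepsilon$ elsewhere. By gluing, $\delta$ is Lipschitz and $|\dot\delta|\le(3d+\varepsilon d_w)/16$.

Put $\kappa=16/\varepsilon$, so that $\zeta=\kappa\delta$, and put $\Delta=d+3|\dot\delta|$. Then

$$\kappa\Delta\le25d/\varepsilon+3d_w.\tag{13}$$

**Step 2** [Continuity]. Where $\delta>0$, the objective is jointly continuous in $(v,t)$ by (11). Its minimizer is unique and lies in $\mathbb B$, so it is continuous in $t$. Near a point where $\delta=0$, we have $\theta>\varepsilon$, and $\|V-w\|\le e+6\delta/\theta$ tends to zero. Thus $V$ is continuous on $[0,1]$.

**Step 3** [Differentiating the optimality condition]. Work on the open set where $\delta>0$ and $V\ne0$, and evaluate all functions at $V$. By Lemma 1(d), $\xi_i:=(3+3y_i)_+$ lies in $[0,3/2]$. By (12),

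$$V-w+\sum_i\lambda_ia_i+\mu\nabla N=0,\tag{14}$$

where

$$\lambda_i=3\kappa^2\delta\,\xi_i^q,\qquad\mu=\delta\sum_i\lambda_i\Big(1-\frac{q\xi_i}{3(q+1)}\Big).$$

With $\ell=\sum_i\lambda_i$, we have $2\mu\ge\delta\ell$.

Since $q\ge2$, the left side of (14) is locally $C^1$ in the independent variables $(V,A,s,c,\delta,w)$. Its Jacobian in $V$ is $I+\nabla^2P\succeq I$. By the implicit function theorem, $V$ is locally Lipschitz in $t$. Fix an interior $t$ at which $V$, $\delta$ and all $c_i$ are differentiable; almost every $t$ in the open set qualifies.

Indices with $\xi_i=0$ contribute neither to (14) nor to its derivative, so we omit them. The others have $y_i=\xi_i/3-1\in(-1,-1/2)$. Direct differentiation gives

$$\dot\lambda_i=3\kappa^2\xi_i^q\dot\delta+9\kappa^2q\,\xi_i^{q-1}\delta\dot y_i,\qquad
\dot\mu=-\delta\sum_iy_i\dot\lambda_i+\dot\delta\sum_i\lambda_i\Big(1-\frac{(q-1)\xi_i}{3(q+1)}\Big).$$

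Set $\tilde a_i=a_i-\delta y_i\nabla N$. The derivative of (14) becomes

$$(I+\mu\nabla^2N)\dot V+\sum_i\dot\lambda_i\tilde a_i=\dot w-E,\tag{15}$$

where

$$E=\sum_i\lambda_i\Big[\dot a_i+\dot\delta\Big(1-\frac{(q-1)\xi_i}{3(q+1)}\Big)\nabla N\Big].$$

Since $\|\nabla N\|\le3$, we have $\|E\|\le\ell\Delta$.

Next, differentiate $\delta\tau_iy_i=a_i^\top V-\sigma_i$, where $\sigma_i=c_is_i$, and substitute into $\dot\lambda_i$. This gives

$$\dot\lambda_i=H_i(\tilde a_i^\top\dot V+f_i),\qquad H_i=\frac{9\kappa^2q\,\xi_i^{q-1}}{\tau_i},\tag{16}$$

$$f_i=\dot a_i^\top V-\dot\sigma_i-2y_i\delta c_i\dot c_i+\Big(\frac{1+y_i}{q}-y_i\Big)\tau_i\dot\delta.$$

The coefficient in the last parentheses lies in $[0,1]$. We distinguish two cases.

- If $c_i=1$, then $c_i$ is at its maximum, so $\dot c_i=0$ and $\dot\sigma_i=\dot s_i$.
- If $c_i<1$, then locally $\sigma_i=\delta c_i^2$ and $\delta\dot c_i=\dot s_i-c_i\dot\delta$. With $\chi_i=2(1+y_i)\in[0,1]$, this gives
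$$-\dot\sigma_i-2y_i\delta c_i\dot c_i=-\chi_ic_i\dot s_i-(1-\chi_i)c_i^2\dot\delta.$$

In both cases, the total coefficient of $\dot\delta$ in $f_i$ is a difference of two numbers in $[0,\tau_i]$. Since $\max\{\|V\|^2,c_i^2\}\le\tau_i\le3$,

$$|f_i|\le\|\dot a_i\|\|V\|+c_i|\dot s_i|+\tau_i|\dot\delta|\le\sqrt{\tau_i}\,\Delta.\tag{17}$$

**Step 4** [The estimate]. Take the inner product of (15) with $\dot V$. Use $\nabla^2N\succeq2I$, (16), (17), and the inequality $(\alpha+f)\alpha\ge-f^2/4$. The result is

$$(1+2\mu)\|\dot V\|^2\le(d_w+\ell\Delta)\|\dot V\|+\tfrac94\,q\kappa^2\Delta^2\sum_i\xi_i^{q-1}.\tag{18}$$

Let $S=\sum_i\xi_i^q$. If $\theta\le\varepsilon$, then $\zeta=1$ and $3S=\delta\ell\le2\mu$. If $\theta>\varepsilon$, Lemma 1(c) gives $3S\le1/4$. So $3S\le1+2\mu$ in both cases. By Hölder's inequality and $p^{1/q}\le2$,

$$\sum_i\xi_i^{q-1}\le p^{1/q}S^{1-1/q}\le2(1+2\mu).$$

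Also, $\ell=3\kappa\zeta S\le\kappa(1+2\mu)$. Dividing (18) by $1+2\mu$ therefore gives

$$\|\dot V\|^2\le(d_w+\kappa\Delta)\|\dot V\|+\tfrac92\,q\kappa^2\Delta^2.$$

Using $q\ge2$ and (13), we conclude that

$$\|\dot V\|\le d_w+\big(1+\sqrt{9q/2}\big)\kappa\Delta\le d_w+3\sqrt q\,\kappa\Delta\le\sqrt q\,(10d_w+75d/\varepsilon).$$

On compact subintervals of $\{\delta>0\}$, apply the gluing fact with $Z=\{V=0\}$. Then apply it on $[0,1]$ with $Z=\{\delta=0\}$, where $V=w$. $\blacksquare$

**Lemma 3.** *Let $D\in\mathcal D_1$, $w\in\mathbb B$ and $0<h\le1/2$. Put*

$$\bar e=\sup\{e(D',w):D'\in\mathcal D_1,\ d(D,D')\le4h\}.$$

*Then some $\hat v\in\mathbb B$ satisfies $\|\hat v-w\|\le\bar e$ and*

$$a_i^\top\hat v+h\|\hat v\|\le(s_i-h)_+\qquad\forall i.$$

*Proof.* Let $C=\{v\in\mathbb B:\|v-w\|\le\bar e\}$. For $\omega\in\mathbb B$, let $D_\omega$ have rows $(a_i+h\omega)/\|a_i+h\omega\|$ and slacks $(s_i-2h)_+$. Rows and slacks each move by at most $2h$, so $v_\omega=v^*(D_\omega,w)$ lies in $C$. Moreover,

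$$(a_i+h\omega)^\top v_\omega\le(1+h)\min\{1,(s_i-2h)_+\}\le(s_i-h)_+.$$

Thus, for every probability vector $\lambda\in\mathbb R^p$,

$$\max_{\omega\in\mathbb B}\ \min_{v\in C}\ \sum_i\lambda_i\big[(a_i+h\omega)^\top v-(s_i-h)_+\big]\le0.$$

For a continuous convex-concave function on a product of nonempty compact convex sets, the minimum and maximum may be exchanged [16]. Exchanging $\omega$ and $v$ gives

$$\min_{v\in C}\ \sum_i\lambda_i\big[a_i^\top v+h\|v\|-(s_i-h)_+\big]\le0.$$

This holds for every $\lambda$, and the sum is convex in $v$ and linear in $\lambda$. Exchanging $\lambda$ and $v$ gives one point $\hat v\in C$ at which every bracket is nonpositive. $\blacksquare$
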